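# Sharp Range Limits and Filter Design for Visual Attitude Tracking of a Randomly Tumbling Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—A motion model and a prior estimate are often expected to settle the discrete ambiguities of perspective-n-point (PnP) estimation. This paper determines how far they can do so for a distant target. The target rotates under white-noise torque and linear drag, and stays within a bounded distance of a known point at range $D$. Unit vectors to at least three non-collinear markers are measured continuously in white noise of amplitude $\sigma$. The target is called mirror-symmetric if its markers lie in a plane through the center of mass whose normal is a principal axis of both the inertia and the process noise. For such a target, as $D\to\infty$, the long-run attitude error can be driven to zero if and only if $D\ll\sigma^{-10/17}$. For every other target the condition is $D\ll\sigma^{-1}$. The lower bounds hold even for estimators given the initial state, the translation and all future measurements. The upper bounds are attained by a filter given none of these. Between the two ranges, an exact prior for a mirror-symmetric target lasts for a time of order $(\sigma D)^{-6/7}$.

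## I. Introduction

Rendezvous, inspection and capture begin at long range, where a camera must infer the attitude of a target from a few markers that span a small angle. If the markers are coplanar, the PnP problem is nearly ambiguous in this regime. The true attitude and its mirror image have the same orthographic projection, and only perspective separates them [2]–[4]. Choosing the wrong one is known as a flip.

Sequential estimation appears to offer a remedy. Andrews and Morgansen [1] study the local observability of a rigid target with three markers and conclude that a prior estimate can do the work of a fourth point. They also ask how few features a physics-based filter needs and where these should be placed. (The rank statement in [1, Theorem 3] additionally requires the camera to lie off the classical danger cylinder; see [5]. It is not used here.) A rank condition does not say how long a prior lasts. Random torques occasionally turn the marker plane slowly through a face-on view, where the two attitudes meet, and such a passage can erase the information that separated them.

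Flips have been addressed with particle filters and motion models [6], [7], multi-view consistency [8], single-image likelihood ratios [9] and out-of-plane features [10]. These works give algorithms and experiments rather than limits on all estimators. The closest ideas come from filtering theory. Fleming and Pardoux [11] handle a non-injective scalar observation by following each branch and testing between them, and the filter below has that architecture. Khasminskii and Zeitouni [12] quantify the competition between rare switches and accumulating evidence for a finite Markov chain whose switching rate is given. Here that rate must be derived from the rigid body motion.

The first contribution is a lower bound for every estimator. The model has exact unit vector measurements in continuous white noise, a target driven by white-noise torque with drag, and a bounded translation about a known standoff point. A flat plate with isotropic process noise is mirror-symmetric in the sense of the abstract, for any fixed number of markers placed on it. No estimator tracks such a target consistently unless $D\ll\sigma^{-10/17}$. Throughout, $a\ll b$ means $a/b\to0$ as $D\to\infty$.

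The second contribution is a filter that attains this bound with three markers. It goes beyond the range $\sigma^{-1/2}$, past which every estimator with a fixed data window and no prior fails. Variants of the filter reach the range $\sigma^{-1}$ for all other non-collinear marker placements, which is also optimal. To the best of our knowledge, neither the exponent $10/17$ nor the lifetime $(\sigma D)^{-6/7}$ of a prior has been obtained before.

Section II gives the model, and Section III defines the estimation problem. Section IV bounds the rate at which a prior is lost under orthographic projection. Section V transfers this bound to unit vector measurements. The filter is constructed in Section VI, the sharp limits are assembled in Section VII, and Section VIII concludes.

## II. Quaternion Framework

### Quaternions

Vectors are identified with pure quaternions, and $\mathbb C$ with $\operatorname{span}\{1,\mathbf k\}$. Thus $\mathbf k$ is the imaginary unit and $\mathbf iz=\bar z\mathbf i$. A vector is written $y=y_\perp\mathbf i+y_3\mathbf k$ with $y_\perp\in\mathbb C$. A unit quaternion is written in Cayley–Klein form as $q=\alpha+\beta\mathbf i$, with $|\alpha|^2+|\beta|^2=1$. For $a\in\mathbb C$, direct multiplication gives

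$$q(a\mathbf i)q^*=P_q(a)\,\mathbf i+\ell_q(a)\,\mathbf k,\qquad P_q(a)=\alpha^2a+\beta^2\bar a,\qquad \ell_q(a)=2\operatorname{Im}(\alpha\bar\beta a),\tag{1}$$

$$q\mathbf kq^*=-2\mathbf k\alpha\beta\,\mathbf i+(|\alpha|^2-|\beta|^2)\,\mathbf k.\tag{2}$$

The *mirror map* $\iota q=\mathbf kq\mathbf k^*=\alpha-\beta\mathbf i$ preserves the projection $P_q$ and negates the depth $\ell_q$. The rotation angle between the attitudes $\pm q$ and $\pm q'$ is denoted by $\operatorname{dist}(q,q')$.

### Rigid Body Dynamics

The camera frame does not rotate. The rotational state is $X=(q,\omega)$, with $\omega$ in body coordinates, and

$$\dot q=\tfrac12q\omega,\qquad d\omega=b(\omega)\,dt+\Sigma\,dW,\qquad b(\omega)=-J^{-1}(\omega\times J\omega)-\kappa\Sigma^2J\omega .\tag{3}$$

The inertia $J$ and the process noise matrix $\Sigma$ are symmetric positive definite, and $W$ is a standard Brownian motion. The filter in [1] takes $\Sigma$ to be a multiple of the identity. The drag term, with any fixed $\kappa>0$, is added here so that the motion has a steady state.

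Let $\mu$ be the law under which $q$ is uniform and $\omega$ is independent of $q$ with density proportional to $e^{-\kappa\omega^\top J\omega}$. The initial state has law $\mu$, except under $\mathbb P_x$ and $\mathbb E_x$, where $X_0=x$. Put $V=1+\omega^\top J\omega$. The following standard properties are proved in the Appendix.

**Lemma 1.**

1. The law $\mu$ is invariant. For each $p\ge1$, $\mathbb E_xV(X_t)^p\le e^{-c_pt}V(x)^p+C_p$ with $c_p>0$.
2. For each sublevel set $\mathcal K$ of $V$ there is $c>0$ such that $\mathbb P_x(X_t\in\cdot)\ge c\,\mu(\cdot\cap\mathcal K)$ for all $x\in\mathcal K$ and $t\in[1,2]$.
3. Let $f$ be a bounded measurable function of finitely many samples of $X$, and let $f_u$ be its shift by time $u$. Then $L^{-1}\int_0^Lw(u)(f_u-\mathbb Ef)\,du\to0$ in mean square as $L\to\infty$, uniformly over deterministic weights $|w|\le1$.

In components, the kinematics are

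$$\dot\alpha=\tfrac12(\mathbf k\omega_3\alpha-\beta\bar\omega_\perp),\qquad \dot\beta=\tfrac12(\alpha\omega_\perp-\mathbf k\omega_3\beta).\tag{4}$$

For $\gamma\in\{\alpha,\beta\}$, the linear map $\omega\mapsto\dot\gamma$ therefore has both singular values bounded below when $|\gamma|\le\frac12$. Moreover,

$$d\dot\gamma=f_\gamma(X)\,dt+M_\gamma(q)\,dW,\tag{5}$$

where $f_\gamma$ is polynomial, $|f_\gamma|\le CV$, and $M_\gamma$ is a real $2\times3$ matrix that is linear in $q$. It satisfies $M_\gamma M_\gamma^\top\succeq cI$ when $|\gamma|\le\frac12$.

### Markers and Measurements

The target carries labeled, non-collinear markers at known body positions $r_1,\dots,r_n$ relative to its center of mass. The center of mass is at $D\mathbf k+\xi_t$, where $\xi$ is a deterministic measurable path with $|\xi_t|\le\rho$. All markers are always visible, and the measurements are

$$dY_m=h(D\mathbf k+\xi_t+q_tr_mq_t^*)\,dt+\sigma\,dB_m,\qquad h(y)=y/|y|.\tag{6}$$

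The $B_m$ are standard Brownian motions in $\mathbb R^3$, independent of each other and of $X$. For bounded $y$,

$$h(D\mathbf k+y)_\perp=D^{-1}y_\perp-D^{-2}y_3y_\perp+O(D^{-3}),\qquad h(D\mathbf k+y)_3=1+O(D^{-2}).\tag{7}$$

The target is **mirror-symmetric** if its markers lie in a plane through the center of mass whose normal is an eigenvector of both $J$ and $\Sigma$. The body frame is then chosen so that $r_m=a_m\mathbf i$. In this case $\iota(q,\omega)=(\mathbf kq\mathbf k^*,\mathbf k\omega\mathbf k^*)$ preserves $\mu$ and commutes with the transition probabilities of (3).

## III. Estimation Error

Every estimator knows $D$, $\sigma$ and the model, and may randomize. A *filter* computes $\hat q_t$ from $Y$ on $[0,t]$. An *informed smoother* may also use $X_0$, the path $\xi$, and $Y$ on all of $[0,\infty)$. Their optimal long-run errors are

$$\mathcal E^+=\inf_{\text{filters}}\ \limsup_{t\to\infty}\ \sup_\xi\ \mathbb E\operatorname{dist}(\hat q_t,q_t),\qquad 
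\mathcal E^-=\inf_\xi\ \inf_{\text{smoothers}}\ \liminf_{t\to\infty}\ \mathbb E\operatorname{dist}(\hat q_t,q_t).$$

Clearly $\mathcal E^-\le\mathcal E^+$. A *flip* at time $t$ is the event

$$\Phi_t=\{\operatorname{dist}(\hat q_t,\iota q_t)\le\operatorname{dist}(\hat q_t,q_t)\}.$$

An estimator can add noise to its data. Hence a lower bound proved for one $\sigma$ holds for all larger $\sigma$, and an upper bound holds for all smaller $\sigma$.

The following scales are used throughout:

$$\delta=\frac1D,\qquad \varepsilon=\sigma D,\qquad \tau=\frac1{\lceil\varepsilon^{-2/7}\rceil},\qquad \eta=\frac{\varepsilon^{10/7}}{\delta}=(\sigma^{10}D^{17})^{1/7}.\tag{8}$$

Here $\delta$ measures perspective and $\varepsilon$ measures noise, both relative to the apparent size of the target. Positive constants $c,C$ depend only on $J,\Sigma,\kappa,\rho$ and the markers. In Sections IV–VI, $\delta$ and $\varepsilon$ are sufficiently small, so that $\varepsilon^{2/7}/2\le\tau\le\varepsilon^{2/7}$.

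For probability laws $P^0,P$ with relative entropy $K=\mathrm{KL}(P^0\|P)$, and any event $E$ with $P^0(E)>0$,

$$\mathrm{TV}(P^0,P)\le\sqrt{K/2},\qquad 1-\mathrm{TV}(P^0,P)\ge\tfrac12e^{-K},\qquad P(E)\ge e^{-(K+\log2)/P^0(E)}.\tag{9}$$

The first two inequalities are in [13, Section 2.4]. The third follows by applying the data processing inequality to the indicator of $E$. Finally, if $B$ is a Brownian motion and $u$ is progressively measurable, then [14, Proposition 1]

$$\mathrm{KL}\Big(\operatorname{Law}\big(B+\textstyle\int_0^\cdot u\,dt\big)\,\Big\|\,\operatorname{Law}(B)\Big)\le\tfrac12\,\mathbb E\displaystyle\int|u|^2dt.\tag{10}$$

## IV. Orthographic Measurements

In this section the target is mirror-symmetric. Dropping the $O(D^{-2})$ terms of (7), subtracting the known terms and multiplying by $D$ turns (6) into

$$dY^0=H(q_t)\,dt+\varepsilon\,dB,\qquad H(q)=\big(P_q(a_m)\,\mathbf i\big)_{m=1}^n=H(\iota q).\tag{11}$$

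The extent to which an exact prior still separates the state from its mirror image at time $T$ is measured by

$$\Delta(T)=\mathrm{TV}\Big(\operatorname{Law}(X_0,Y^0_{[0,T]},X_T),\ \operatorname{Law}(X_0,Y^0_{[0,T]},\iota X_T)\Big).$$

The loss occurs in the set of slow, nearly face-on states

$$A=\{|\beta|\le\tau^{3/2},\ |\dot\beta|\le\tau^{1/2},\ |\omega|\le1\}.$$

By (4), $A$ contains $\{|\beta|\le\tau^{3/2},\,|\omega_\perp|\le\tau^{1/2},\,|\omega_3|\le\frac12\}$. Since $|\beta|^2$ is uniform on $[0,1]$ under $\mu$, it follows that $\mu(A)\ge c\tau^4$.

### A Single Face-On Passage

Let $\Pi_x$ be the law of $(Y^0_{[0,\tau]},X_\tau)$ when $X_0=x$. The next proof steers one trajectory onto another and bounds the cost by a change of measure, a technique familiar for kinetic diffusions [15].

**Lemma 2.** For all $x\in A$, $\mathrm{TV}(\Pi_x,\Pi_{\iota x})\le1-c$.

*Proof.* Run $(X,Y^0)$ from $x$, and note that

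$$(\iota q)q^*=(|\alpha|^2-|\beta|^2)-2\alpha\beta\,\mathbf i.$$

Let $\zeta$ be the complex cubic polynomial with the same value and derivative as $-2\alpha\beta$ at $t=0$, and with $\zeta(\tau)=\dot\zeta(\tau)=0$. It is deterministic. Since $x\in A$, it satisfies $|\zeta^{(l)}|\le C\tau^{3/2-l}$ on $[0,\tau]$ for $l=0,1,2$. Define

$$e=\sqrt{1-|\zeta|^2}+\zeta\mathbf i,\qquad q'=eq,\qquad \omega'=\omega+2q^*e^*\dot e\,q.$$

Then $\dot q'=\frac12q'\omega'$, and $X'=(q',\omega')$ satisfies $X'_0=\iota x$ and $X'_\tau=X_\tau$.

The difference $\omega'-\omega$ is continuously differentiable. Therefore

$$d\omega'=b(\omega')\,dt+\Sigma(dW+u\,dt),\qquad dY^0=H(q')\,dt+\varepsilon(dB+v\,dt),$$

where

$$u=\Sigma^{-1}\Big[b(\omega)-b(\omega')+\tfrac{d}{dt}(\omega'-\omega)\Big],\qquad v=\frac{H(q)-H(q')}{\varepsilon}.$$

The bounds on $\zeta$ give $|u|\le C\tau^{-1/2}(1+|\omega|)$, so $\mathbb E_x\int_0^\tau|u|^2dt\le C$.

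The components of $q'$ are $\alpha'=\sqrt{1-|\zeta|^2}\,\alpha-\zeta\bar\beta$ and $\beta'=\sqrt{1-|\zeta|^2}\,\beta+\zeta\bar\alpha$. Since $H$ is linear in $(\alpha^2,\beta^2)$,

$$|H(q)-H(q')|\le C|\zeta|(|\zeta|+|\beta|).$$

By (5), $\mathbb E_x|\dot\beta_t|^2\le C\tau$, and hence $\mathbb E_x|\beta_t|^2\le C\tau^3$, for $t\le\tau$. Thus $\mathbb E_x\int_0^\tau|v|^2dt\le C\tau^7/\varepsilon^2\le C$.

Consider the solution map of (3) and (11) started at $\iota x$. Applied to the shifted noises, it returns $(Y^0,X'_\tau)=(Y^0,X_\tau)$, which has law $\Pi_x$. Applied to Brownian noises, it returns the law $\Pi_{\iota x}$. By (10) and data processing, $\mathrm{KL}(\Pi_x\|\Pi_{\iota x})\le C$. The second inequality of (9) completes the proof. ∎

### Frequency of Passages

**Lemma 3.** For each sublevel set $\mathcal K$ of $V$ there is $c>0$ such that, for all $x\in\mathcal K$,

$$\mathbb P_x\big(X_{j\tau}\in A\text{ for some integer }j\text{ with }j\tau\in[1,2)\big)\ge c\tau^3.$$

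*Proof.* Enlarge $\mathcal K$ to contain $\{|\omega|\le1\}$, and let $N$ count the visits in question. Lemma 1(2) gives $\mathbb E_xN\ge c\tau^{-1}\mu(A)\ge c\tau^3$. By the Markov property at the first visit,

$$\mathbb E_xN\le\mathbb P_x(N\ge1)\Big(1+\sup_{y\in A}\sum_{j=1}^{1/\tau}\mathbb P_y(X_{j\tau}\in A)\Big).$$

It remains to bound the sum by a constant.

Fix $y\in A$ and $t=j\tau\le1$. Put $s=\min(t,\tau^{2/3})$ and $u=t-s$. Freezing the coefficients of (5) at time $u$ gives

$$\begin{aligned}
\beta_t&=\beta_u+s\dot\beta_u+\tfrac12s^2f_\beta(X_u)+M_\beta(q_u)\int_u^t(W_v-W_u)\,dv+R_0,\\
\dot\beta_t&=\dot\beta_u+sf_\beta(X_u)+M_\beta(q_u)(W_t-W_u)+R_1.
\end{aligned}$$

In every $L^p$, the increments of $f_\beta(X)$ and $M_\beta(q)$ on $[u,t]$ are $O(s^{1/2})$ and $O(s)$, respectively. The Burkholder–Davis–Gundy inequality then gives $\|R_0\|_{12}\le Cs^{5/2}\le C\tau^{5/3}$ and $\|R_1\|_{12}\le Cs^{3/2}\le C\tau$. By Markov's inequality, outside an event of probability $C\tau^2$,

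$$|R_0|\le\tau^{3/2},\qquad |R_1|\le\tau^{1/2},\qquad |\beta_t-\beta_u|\le\tfrac14.$$

When these bounds hold, $X_t\in A$ requires $|\beta_u|\le\frac12$. It also requires the pair of Gaussian terms to fall in a subset of $\mathbb C^2$ of volume $C\tau^4$ that is determined at time $u$. Given the past at $u$, with $|\beta_u|\le\frac12$, this pair has density at most $Cs^{-4}$. Hence

$$\mathbb P_y(X_{j\tau}\in A)\le C(\tau/s)^4+C\tau^2\le Cj^{-4}+C\tau^{4/3}.$$

The sum over $j\le1/\tau$ is bounded. ∎

### Loss of the Prior

**Lemma 4.** For all $T>0$, $\Delta(T)\le C\exp(-cT\varepsilon^{6/7})$.

*Proof.* Let $\iota$ act on the final state of a step. By symmetry, $\Pi_{\iota x}=\iota\Pi_x$, so the measure $\nu_x=\Pi_x\wedge\Pi_{\iota x}$ is $\iota$-invariant. As in the splitting construction for Markov chains [16], generate the process in steps of length $\tau$. Declare a step from $x$ to be a *reset* with probability $d\nu_x/d\Pi_x$, evaluated at its outcome. This does not change the law of $(X,Y^0)$.

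On the event that step $j$ is the first reset, the joint law of $(X_0,Y^0_{[0,j\tau]},X_{j\tau})$ is invariant under applying $\iota$ to its last entry. The later evolution commutes with $\iota$ and preserves this invariance. Therefore

$$\Delta(T)\le\mathbb P(\text{no reset is completed by time }T).$$

By Lemma 1(1), there are $\lambda<1$, $M>1$ and a sublevel set $\mathcal K$ such that $\mathbb E_xV(X_2)\le\lambda V(x)$ off $\mathcal K$ and $\mathbb E_xV(X_2)\le\lambda MV(x)$ on $\mathcal K$. Let $n_l$ count the visits to $\mathcal K$ at times $0,2,\dots,2l-2$. Then $\lambda^{-l}M^{-n_l}V(X_{2l})$ is a supermartingale. Since $V\ge1$, a sufficiently small $c_0>0$ satisfies

$$\mathbb P(n_l\le c_0l)\le C\lambda^lM^{c_0l}\le Ce^{-cl}.$$

By Lemmas 2 and 3, each such visit is followed within two time units by a reset, with conditional probability at least $c\tau^3$. The probability of no reset by time $2l$ is thus at most $Ce^{-cl}+(1-c\tau^3)^{c_0l}$. The claim follows because $\tau^3\ge\varepsilon^{6/7}/8$. ∎

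## V. Unit Vector Measurements

The exact measurements (6) do distinguish $q$ from $\iota q$, and an infinite record contains infinitely much perspective information. The next result shows that this does not help if the information arrives more slowly than it is lost.

**Theorem 1.** Let the target be mirror-symmetric, and let $\delta$ and $\varepsilon$ be sufficiently small. For every $\xi$, every informed smoother, every $s>0$ and every $t\ge s\varepsilon^{-6/7}$,

$$\mathbb P(\Phi_t)\ge\frac12-Ce^{-cs}-\frac{C\sqrt s}{\eta}.\tag{12}$$

There is also a constant $s_0$ such that $\mathbb P(\Phi_t)\ge\frac1{16}e^{-C/\eta^2}$ for all $t\ge s_0\varepsilon^{-6/7}$.

*Proof.* Put $T=s\varepsilon^{-6/7}$. Let $\mathcal D$ consist of $X_{t-T}$, $X_{t+T}$ and the increments of $Y$ on $[t-T,t+T]$. By the Markov property, $X_0$ and the remaining increments of $Y$ are conditionally independent of $X_t$ given $\mathcal D$. The smoother may therefore be replaced by a randomized function of $\mathcal D$ that has the same joint law with $q_t$.

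Let $P$ be the law of $(\mathcal D,X_t)$. Let $P^0$ be the corresponding law when the $O(D^{-2})$ terms of (7) are dropped. Applying (10) conditionally on the state path gives

$$\mathrm{KL}(P^0\|P)\le\frac{CT}{\sigma^2D^4}=\frac{Cs}{\eta^2}.\tag{13}$$

Under $P^0$ the measurements are equivalent to (11). Applying $\iota$ to $X_{t+T}$ alone changes $P^0$ by at most $\Delta(T)$ in total variation, by stationarity and the Markov property at $t$. Applying $\iota$ to both $X_t$ and $X_{t+T}$ also changes it by at most $\Delta(T)$. Indeed, the law of the first half of the window changes by $\Delta(T)$, and the transition kernel of the second half commutes with $\iota$. Composing these two operations shows that applying $\iota$ to $X_t$ alone changes $P^0$ by at most $2\Delta(T)$.

Use the same randomized rule under $P^0$. The event $\Phi_t$ and its image under $X_t\mapsto\iota X_t$ cover the sample space. By Lemma 4,

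$$P^0(\Phi_t)\ge\tfrac12-\Delta(T)\ge\tfrac12-Ce^{-cs}.$$

The first inequality of (9), with (13), proves (12). For the last assertion, fix $s=s_0$ so that $P^0(\Phi_t)\ge\frac14$, and use the third inequality of (9). ∎

For comparison, consider an estimator with no prior that uses a data window of fixed length $T_0$. Under (11) its flip probability is at least $\frac12$ by symmetry. By the same entropy bound, its flip probability under (6) is at least $\frac12-C\sqrt{T_0}/(\sigma D^2)$. Such estimators, which include memoryless PnP solvers, fail when $D\gg\sigma^{-1/2}$.

## VI. Estimator Design

The filter has two stages. The first reconstructs the attitude on a long window up to a single mirror choice. The second makes that choice using the whole window.

For coplanar markers, choose the body frame so that $r_m=a_m\mathbf i+o\mathbf k$ with $o\in\mathbb R$. Keep three non-collinear markers, say $m=1,2,3$. Every triple $(y_m)\in\mathbb C^3$ has a unique representation $y_m=z_0+z_1a_m+z_2\bar a_m$. Define the complex-linear map $\mathcal I[y_m]=(z_1,z_2)$. By (1), (2) and (7), the process $Z=\mathcal I[D\,Y_{m,\perp}]$ satisfies

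$$dZ=\big(G_t+\delta g_t+O(\delta^2)\big)\,dt+\varepsilon\,d\tilde B,\qquad G_t=(\alpha_t^2,\beta_t^2).\tag{14}$$

Here $\tilde B$ is a Brownian motion with fixed covariance, and $g$ is bounded. When $o=0$,

$$g=-\mathcal I\big[(\xi_3+\ell_q(a_m))(\xi_\perp+P_q(a_m))\big].\tag{15}$$

The first stage thus has to follow the square roots of two noisy complex signals.

### Following the Square Roots

**Lemma 5.** Let the markers be coplanar and $\delta\le\varepsilon$. For any start time $t_0$, there are a predictable unit quaternion process $\tilde q$, computed from the increments of $Z$ after $t_0$, and random signs $s_\alpha,s_\beta$ that do not depend on $t$, such that

$$\mathbb E\big|\tilde q_t-(s_\alpha\alpha_t+s_\beta\beta_t\mathbf i)\big|\le C\big(\tau+(t-t_0)\tau^3\big),\qquad t>t_0+\tau.$$

If $X_{t_0}$ is supplied, both signs can be taken to be $+1$.

*Proof.* Treat each $\gamma\in\{\alpha,\beta\}$ separately, using its component $Z^\gamma$ of $Z$. Let $t_j=t_0+j\tau$. For a polynomial, let $\|\cdot\|$ be the sum of the moduli of its coefficients, and write $p^+(u)=p(u+1)$.

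*Construction.* Let $Q_j$ be the complex polynomial of degree at most two with

$$\int_0^1u^lQ_j(u)\,du=\tau^{-4}\int_{t_j}^{t_{j+1}}\Big(\frac{t-t_j}{\tau}\Big)^l dZ^\gamma_t,\qquad l=0,1,2.$$

Choose measurably an affine polynomial $\hat p_j$ that minimizes $\|Q_j-\hat p_j^2\|$. For $j\ge1$, choose its sign to minimize $\|\hat p_j-\hat p_{j-1}^+\|$. For $t\in(t_{j+1},t_{j+2}]$, set $\tilde\gamma_t=\tau^{3/2}\hat p_j(0)$. Let $\tilde q_t$ be a nearest unit quaternion to $\tilde\alpha_t+\tilde\beta_t\mathbf i$.

*Accuracy on one block.* Let $p_j(u)=\tau^{-3/2}(\gamma_{t_j}+u\tau\dot\gamma_{t_j})$. Let $\Gamma_j$ be the contribution of $\varepsilon\tilde B$ to $Q_j$. Its coefficients are Gaussian with bounded variance, because $\varepsilon\tau^{-7/2}\le C$. Put

$$N_j=1+\|\Gamma_j\|+\tau^{-1/2}\sup_{t_j\le t\le t_{j+1}}|\dot\gamma_t-\dot\gamma_{t_j}|.$$

Then $|\tau^{-3/2}\gamma_{t_j+u\tau}-p_j(u)|\le N_j$ on $[0,1]$, and $\|p_{j+1}-p_j^+\|\le2N_j$.

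The polynomial $Q_j-\Gamma_j$ is the $L^2[0,1]$ projection of $\tau^{-3}(\gamma^2_{t_j+u\tau}+O(\delta))$ onto the quadratics, and $\delta\tau^{-3}\le C$. Hence

$$\|\hat p_j^2-p_j^2\|\le2\|Q_j-p_j^2\|\le C(N_j\|p_j\|+N_j^2).$$

Let $m_-\le m_+$ be the two numbers $\|\hat p_j\mp p_j\|$. Then $m_+\ge\|p_j\|$. By compactness, $\|fg\|\ge c\|f\|\|g\|$ for affine $f,g$, so $m_-m_+\le C(N_jm_++N_j^2)$. Considering $m_+\ge N_j$ and $m_+<N_j$ separately gives $m_-\le CN_j$. The sign $s_j$ that minimizes $\|\hat p_j-s_jp_j\|$ therefore satisfies

$$\|\hat p_j-s_jp_j\|\le CN_j.\tag{16}$$

*Changes of sign.* Put $N=N_j+N_{j+1}$. Both $\hat p_j^+$ and one of the two candidates $\pm\hat p_{j+1}$ lie within $CN$ of $s_jp_{j+1}$. Also $\|p_{j+1}\|\ge\frac12\|p_j\|-2N$. For a large constant $C_1$, the condition $\|p_j\|>C_1N$ therefore forces that candidate to be selected, and $s_{j+1}=s_j$.

Next, for every $r\ge1$,

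$$\mathbb P(\|p_j\|\le r)\le Cr^4\tau^4.\tag{17}$$

If $r\tau^{3/2}>\frac12$ this is trivial. Otherwise, $\mathbb P(|\gamma|\le r\tau^{3/2})=r^2\tau^3$. Given such a $q$, (4) shows that $\dot\gamma$ has a bounded density in $\mathbb C$, so $|\dot\gamma|\le r\tau^{1/2}$ has conditional probability at most $Cr^2\tau$.

Splitting (5) into its martingale and drift parts gives $N\le N'+N''$ with the following properties. The variable $N'\ge1$ has all conditional moments bounded, given the past at $t_j$. The variable $N''=C\tau^{-1/2}\int_{t_j}^{t_{j+2}}V(X_t)\,dt$ satisfies $\mathbb P(N''>1)\le\mathbb E(N'')^8\le C\tau^4$.

The polynomial $p_j$ is determined at time $t_j$. Hence (17) and the conditional fifth moment of $N'$ give

$$\mathbb P(s_{j+1}\ne s_j)\le C\tau^4+\sum_{l\ge0}\mathbb P\big(\|p_j\|\le C_12^{l+2},\ N'\ge2^l\big)\le C\tau^4+C\sum_{l\ge0}2^{4l}\tau^42^{-5l}\le C\tau^4.$$

*Conclusion.* Set $s_\gamma=s_0$. A change of sign before time $t$ has probability at most $C(t-t_0)\tau^3$. On the complementary event, (16) and $\mathbb E|\gamma_t-\gamma_{t_j}|\le C\tau$ bound the contribution to the expected error by $C\tau$. Normalization at most doubles the error, and the error never exceeds $2$. If $X_{t_0}$ is supplied, start from $\hat p_0=p_0$. ∎

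### Extracting Perspective

Suppose now that $o=0$. The signal $G$ lies on the surface $|z_1|+|z_2|=1$, and perspective displaces the drift of $Z$ from that surface.

Fix a smooth function $\chi\ge0$ with compact support in $\{z_1z_2\ne0\}$ that is positive on $\{|z_1|=|z_2|=\frac12\}$. Put $F(z)=\chi(z)(|z_1|+|z_2|-1)$. Then $F$ is smooth with bounded derivatives, and $F(G)=0$. Its differential is

$$F'(G)[z]=\chi(G)\operatorname{Re}\Big(\frac{\bar\alpha^2z_1}{|\alpha|^2}+\frac{\bar\beta^2z_2}{|\beta|^2}\Big).\tag{18}$$

Define the smooth function $\varphi(q)=-F'(G)\big[\mathcal I[\ell_q(a_m)P_q(a_m)]\big]$.

**Lemma 6.** One has $F'(G)[g]=\varphi(q)-\chi(G)\xi_3$. The function $\varphi$ is odd in each of $\alpha$ and $\beta$, and it is not identically zero.

*Proof.* Expand the product in (15). The constant $\xi_3\xi_\perp$ is annihilated by $\mathcal I$. Next, $\mathcal I[\xi_3P_q(a_m)]=\xi_3G$, and $F'(G)[G]=\chi(G)$. Finally,

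$$\mathcal I[\xi_\perp\ell_q(a_m)]=\mathbf k\xi_\perp(-\alpha\bar\beta,\ \bar\alpha\beta),$$

and the two terms of (18) cancel on this vector. This proves the identity. The parity follows from (1).

Write $\mathcal I[a_m^2]=(\lambda_1,\lambda_2)$, so that $\mathcal I[\bar a_m^2]=(\bar\lambda_2,\bar\lambda_1)$. Here $\lambda_2\ne0$, since otherwise a monic quadratic would have the three distinct roots $a_1,a_2,a_3$. At $\alpha=e^{\mathbf k\theta}/\sqrt2$ and $\beta=1/\sqrt2$,

$$\ell_q(a)P_q(a)=-\tfrac{\mathbf k}{4}\big(e^{3\mathbf k\theta}a^2-e^{-\mathbf k\theta}\bar a^2\big).$$

Substitution in (18) gives $\varphi(q)=-\frac12\chi(G)\operatorname{Im}(\lambda_1e^{\mathbf k\theta}+\lambda_2e^{3\mathbf k\theta})$, which does not vanish for all $\theta$. ∎

### Selecting the Attitude

**Theorem 2.** Let $D\to\infty$. Then $\mathcal E^+\to0$ if the target is mirror-symmetric and $\eta\to0$, or if it is not mirror-symmetric and $\varepsilon\to0$.

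*Proof.* Replacing $\sigma$ by $\max(\sigma,D^{-2})$ preserves either hypothesis, so assume $\delta\le\varepsilon\to0$. All estimates below are uniform in $\xi$ and in times $t$ that exceed the window length.

In Cases 1–3, run Lemma 5 on a window of length $L+O(1)$ ending at $t$, where $L\to\infty$ and $L\tau^3\to0$. Put $s=s_\alpha s_\beta$. With expected error $o(1)$ at each time used, the attitude $\tilde q$ equals $q$ if $s=1$ and $\iota q$ if $s=-1$. It suffices to find a statistic $S$ such that $sS$ converges in probability to a positive constant. The filter then returns $\tilde q_t$ if $S>0$, and $\iota\tilde q_t$ otherwise.

**Case 1: the target is mirror-symmetric.** Take $L=\varepsilon^{4/7}/\delta$. Then $L\ge\varepsilon^{-3/7}$ and $L\tau^3\le\eta$. Define the predictor

$$\hat G_u=\frac1{\sqrt\varepsilon}\int_{u-\sqrt\varepsilon}^u\Big(4-6\,\frac{u-v}{\sqrt\varepsilon}\Big)dZ_v.$$

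Its kernel reproduces affine functions. Since $\mathbb E|\dot G_u-\dot G_v|^2\le C|u-v|$, the smoothing error has mean square $O(\varepsilon^{3/2})$. The noise contributes $O(\varepsilon^{3/2})$ and perspective contributes $O(\delta^2)$. Thus $\mathbb E|\hat G_u-G_u|^2\le C\varepsilon^{3/2}$.

Using the first-order bias correction familiar from functional estimation [17], set

$$S=\frac1{\delta L}\int_{t-L}^t\varphi(\tilde q_u)\Big\{F(\hat G_u)\,du+F'(\hat G_u)[dZ_u-\hat G_u\,du]\Big\}.$$

Since $F(G)=0$, Taylor's theorem gives $F(\hat G)+F'(\hat G)[G-\hat G]=O(|\hat G-G|^2)$. The integrand against $d\tilde B$ is bounded and predictable. Substituting (14) and applying Lemma 6 therefore gives

$$\mathbb E\left|S-\frac1L\int_{t-L}^t\varphi(\tilde q_u)\big(\varphi(q_u)-\chi(G_u)\xi_{3,u}\big)du\right|\le C\Big(\frac{\varepsilon^{3/2}}\delta+\varepsilon^{3/4}+\delta+\frac{\varepsilon}{\delta\sqrt L}\Big).$$

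The first and last terms on the right equal $\eta\varepsilon^{1/14}$ and $\sqrt\eta$, so the bound tends to zero.

By Lemmas 5 and 6, $\varphi(\tilde q_u)$ may be replaced by $s\varphi(q_u)$ at a further expected cost of $o(1)$. The function $\varphi(q)\chi(G)$ is odd under $\iota$ and so has mean zero. By Lemma 1(3), the term containing $\xi_3$ vanishes in the limit, and $sS\to\mathbb E\varphi(q_0)^2>0$.

**Case 2: the markers are coplanar and $o\ne0$.** Take $L=\varepsilon^{-3/7}$ and put $\psi(q)=-2\mathbf k\alpha\beta$. By (2), the coefficient $z_0$ of the interpolation yields a process $Z^c$ with drift $\xi_\perp+o\psi(q)+O(\delta)$ and noise amplitude $O(\varepsilon)$. Set

$$S=\frac1{oL}\operatorname{Re}\int_{t-L}^t\overline{\psi(\tilde q_u)}\,dZ^c_u.$$

The function $\psi$ is odd in each of $\alpha,\beta$ and has mean zero. Lemma 5 and Lemma 1(3) give $sS\to\mathbb E|\psi(q_0)|^2>0$.

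**Case 3: the markers are coplanar and $o=0$, but the target is not mirror-symmetric.** The attitude processes $\pm q$ and $\pm\iota q$ then have different laws. Otherwise $\omega$ and $R\omega$ would have the same law, where $R=\operatorname{diag}(-1,-1,1)$. Comparing quadratic variations and the linear parts of the drifts would show that $R$ commutes with $\Sigma^2$ and $\Sigma^2J$. This would make $\mathbf k$ an eigenvector of both $\Sigma$ and $J$.

Some Lipschitz function $f$ of finitely many attitude samples therefore has different means under the two laws. After replacing $f$ by $\pm(f-f\circ\iota)$, it is odd under $\iota$ and has positive mean. Let $S$ be the average of its time shifts, evaluated on $\tilde q$, over an interval of length $L=\varepsilon^{-3/7}$. Lemma 5 and Lemma 1(3) give $sS\to\mathbb Ef>0$.

**Case 4: the markers are not coplanar.** The differences $r_m-r_1$ span $\mathbb R^3$. By (7), a fixed linear function of the processes $D(Y_m-Y_1)_\perp$ has as its drift the first two rows of the rotation matrix, up to $O(\delta)$. Its average rate over the last $\varepsilon$ time units estimates these rows with expected error $O(\sqrt\varepsilon)$. Complete the matrix by a cross product and return a nearest rotation. ∎

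## VII. Range Limits

The lower and upper bounds now match.

**Theorem 3.** Consider the model (3), (6) with any fixed set of non-collinear markers. Let $D\to\infty$ with $\sigma=\sigma(D)$.

1. If the target is mirror-symmetric, then
$$\mathcal E^+\to0\iff\mathcal E^-\to0\iff D\ll\sigma^{-10/17}.$$
If $D\gg\sigma^{-10/17}$, then every informed smoother has $\liminf_{t\to\infty}\mathbb P(\Phi_t)\ge\frac12-o(1)$.
2. If the target is not mirror-symmetric, then
$$\mathcal E^+\to0\iff\mathcal E^-\to0\iff D\ll\sigma^{-1}.$$

*Proof.* Sufficiency is Theorem 2, together with $\mathcal E^-\le\mathcal E^+$.

For necessity in part 1, pass to a subsequence on which $\eta$ is bounded below. Decrease $\sigma$ so that $\eta$ is a positive constant, which makes $\varepsilon\to0$. By Theorem 1, $\mathbb P(\Phi_t)$ is bounded below for all large $t$, uniformly in $D$, $\xi$ and the smoother. On $\Phi_t$,

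$$\operatorname{dist}(\hat q_t,q_t)\ge\tfrac12\operatorname{dist}(q_t,\iota q_t).$$

The right side is almost surely positive and has a fixed law. Hence $\mathcal E^-$ is bounded below.

If $\eta\to\infty$, replace $\sigma$ by $\min(\sigma,D^{-3/2})$. Then $\varepsilon\to0$ and still $\eta\to\infty$. Apply (12) with $s=\eta$.

For necessity in part 2, pass to a subsequence on which $\varepsilon$ is bounded below. Reduce to the data $\mathcal D$ of Theorem 1 with $T=1$, a step that did not use symmetry. Let $P^0$ be the law when every measurement drift is replaced by $\mathbf k$. By (7) and (10), $\mathrm{KL}(P^0\|P)\le C/\varepsilon^2$, which is bounded.

By Lemma 1(2), the law of $(X_{t-1},X_t,X_{t+1})$ dominates a constant multiple of $\mu^{\otimes3}$ restricted to $\{V\le2\}^3$. On this component of $P^0$, $q_t$ is uniform and independent of $\mathcal D$. Thus $P^0(\operatorname{dist}(\hat q_t,q_t)\ge1)\ge c$. The third inequality of (9) gives a positive lower bound under $P$. ∎

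Between the two ranges, a prior is useful for a limited time.

**Theorem 4.** Let the target be mirror-symmetric, and let $D\to\infty$ with $\sigma^{-10/17}\ll D\ll\sigma^{-1}$. Let $t=t(D)$.

1. If $t\ll(\sigma D)^{-6/7}$, a filter that is given $X_0$ achieves $\mathbb E\operatorname{dist}(\hat q_t,q_t)\to0$, uniformly in $\xi$.
2. If $t\gg(\sigma D)^{-6/7}$, every informed smoother has $\mathbb P(\Phi_t)\ge\frac12-o(1)$.

*Proof.* The hypotheses give $\delta\le\varepsilon\to0$ and $\eta\to\infty$. For part 1, use Lemma 5 with $t_0=0$ and both signs positive, returning $q_0$ when $t\le\tau$. For part 2, apply (12) with $s=\min(t\varepsilon^{6/7},\eta)$. ∎

The critical range is where two rates balance. Slow face-on passages erase the mirror choice at a rate of order $(\sigma D)^{6/7}$. Perspective supplies information about it at a rate of order $\sigma^{-2}D^{-4}$. These agree at $D=\sigma^{-10/17}$.

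### Example

Place the five markers of [1] on a thin uniform square plate, one at the center and four at the corners, and let the process noise be isotropic. This target is mirror-symmetric. The table lists the range scales for it and for one modification.

| Target and estimator | Range scale | Factor gained by dividing $\sigma$ by 100 |
|---|---|---|
| Plate, fixed window and no prior | at most $\sigma^{-1/2}$ | 10 |
| Plate, best filter or informed smoother | $\sigma^{-10/17}$ | about 15 |
| Marker plane offset from the center of mass, best filter or informed smoother | $\sigma^{-1}$ | 100 |

Three corner markers already attain the second row, and no fixed number of additional markers on the plate changes its exponent. Three markers also attain the third row. The entries are asymptotic scales, and their constants have not been computed.

## VIII. Conclusion

For a randomly tumbling, mirror-symmetric target in the model (3), (6), a motion model extends the range of consistent attitude tracking to the scale $\sigma^{-10/17}$, and no estimator extends it further. An exact prior does not change this limit. Any fixed departure from mirror symmetry raises the range to $\sigma^{-1}$. For the marker placement question of [1], this gives a rule: the range exponent of a non-collinear marker set depends only on whether the markers share a symmetry plane with the dynamics.

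The results assume continuous measurements, permanent visibility, drag, and a known standoff point. Their constants are not uniform as a target approaches mirror symmetry. The crossover for nearly symmetric targets, the effect of a fixed frame rate, and the exponents for smoother torque models remain open.

## Appendix

*Proof of Lemma 1.*

(1) The generator $\mathcal L$ of (3) satisfies $\mathcal LV=-2\kappa|\Sigma J\omega|^2+\operatorname{tr}(\Sigma J\Sigma)$. Since $|\Sigma\nabla V|^2\le CV$, it follows that $\mathcal LV^p\le-c_pV^p+C_p$. This gives non-explosion and the moment bounds.

The Euler term of $b$ is divergence-free and preserves $V$. The remaining terms form an Ornstein–Uhlenbeck process that is reversible for the stated Gaussian law. That law is therefore invariant for $\omega$. Moreover, $q_t$ is $q_0$ multiplied on the right by a function of the path of $\omega$. Hence $q_t$ remains uniform and independent of that path.

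(2) First take $t=1$ and fix states $x,y$. The pair $(q,\omega-\Sigma W)$ solves an ordinary differential equation with the continuous path $W$ as a parameter. Thus $X_1$ is a $C^1$ function of $(x,W)$ on the open set where it is defined.

Every smooth attitude curve is produced by a smooth path $W$, which can be read off from (3). Choose a smooth six-parameter family of curves that start in state $x$ and whose final states parametrize a neighborhood of $y$. Let $W^\circ$ produce the curve ending at $y$. Differentiating in the parameters gives a six-dimensional space $E$ of smooth paths on which the differential of $X_1$ at $W^\circ$ is invertible.

Decompose Brownian motion as $W=W^E+W^\perp$ by Cameron–Martin projection onto $E$. The two parts are independent, and $W^E$ is a nondegenerate Gaussian in $E$. Integration by parts shows that the projection is continuous in the uniform norm. Since Wiener measure has full support, $W^\perp$ lies in any given neighborhood of $(W^\circ)^\perp$ with positive probability.

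For such $W^\perp$, and for initial states $x'$ near $x$, apply the inverse function theorem with parameters. It shows that $W^E\mapsto X_1$ maps a subset of a fixed bounded set diffeomorphically onto a fixed neighborhood of $y$, with bounded Jacobian. Hence $\mathbb P_{x'}(X_1\in\cdot)\ge c\mu$ on that neighborhood. A finite cover of the compact set $\mathcal K\times\mathcal K$ proves the claim for $t=1$.

For $t\in[1,2]$, part (1) places $X_{t-1}$ in a fixed larger sublevel set with probability at least $\frac12$. Apply the case $t=1$ to that set.

(3) Harris' theorem [18] states that a geometric drift condition, together with minorization on a sufficiently large sublevel set, implies geometric convergence to the invariant law. By parts (1) and (2), $\mathrm{TV}(\mathbb P_x(X_t\in\cdot),\mu)\le CV(x)e^{-ct}$. Hence $\operatorname{Cov}(f_0,f_u)\to0$ as $u\to\infty$. The mean square of the weighted average is at most $2L^{-1}\int_0^L|\operatorname{Cov}(f_0,f_u)|\,du$, which tends to zero. ∎
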